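# A Short Proof of Tightness for Performance-Based Regularization of Mean-CVaR Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance-based regularization (PBR) adds a sample variance constraint to the mean-CVaR portfolio problem, and the resulting model is not convex. Ban, El Karoui and Lim showed that it can be solved through a convex relaxation, with a second optimization in one exceptional case. We give a short proof of their theorem that replaces their analysis of optimality conditions by a comparison of two sums of squares. Any feasible point of the relaxation that is infeasible for the PBR model can be made feasible, and strictly better, by raising the CVaR threshold, which is a free decision variable in both problems. Hence the two problems have the same optimal value and the same optimal points, for every sample of size $n\ge2$, every level $\beta\in(0,1)$ and any constraints on the portfolio weights. In particular, the second optimization is never needed.

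*Key words:* portfolio optimization, regularization, Conditional Value-at-Risk, convex relaxation, stop-loss reinsurance

## 1. Introduction

A standard way to remove a maximum from an optimization problem is to replace the equation $z=\max(0,c)$ by the inequalities $z\ge0$ and $z\ge c$. Rockafellar and Uryasev (2000) used this device to minimize the sample Conditional Value-at-Risk (CVaR) of a portfolio by linear programming. Its usual justification is monotonicity: a variable $z$ that exceeds $\max(0,c)$ can be lowered at no cost.

This justification fails for the *performance-based regularization* (PBR) model of Ban et al. (2018), which limits estimation error by bounding the sample variance of the losses in excess of a threshold. Lowering one entry of a vector may well raise its variance. Nevertheless, Theorem 1 of Ban et al. (2018) states that a solution of the relaxed problem solves the PBR model whenever a certain vector of multipliers is not uniform. If that vector is uniform, the theorem prescribes solving the dual problem with one more constraint. The tractability of the mean-CVaR PBR model rests on this result.

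In this paper, we make two contributions. Firstly, we give a direct proof of tightness. Instead of lowering the excess losses with the threshold held fixed, we raise the threshold by an amount chosen to make two sample means agree. The required variance inequality then holds term by term. The only outside fact used is the intermediate value theorem.

Secondly, we remove the exceptional case. For $n\ge 2$ observations and any CVaR level $\beta\in(0,1)$, every solution of the relaxation solves the PBR model, whether or not multipliers exist. Both parts of the earlier theorem follow.

### 1.1. Survey of literature

The tightness theorem first appeared in El Karoui et al. (2011). That paper and Ban et al. (2018, Appendix A.5) give essentially the same proof, and we know of no other. It has two stages. The first studies an auxiliary problem in the excess losses alone, and uses Slater's condition and the Karush–Kuhn–Tucker conditions to show that two index sets cannot both be nonempty. The second uses a closed form of the dual, involving a Moore–Penrose pseudoinverse, and combines complementary slackness with the solution of a dual subproblem. The exceptional case arises in the second stage. Our proof uses neither stage.

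The variance comparison that we use is an old idea from actuarial science. Borch (1960) and Kahn (1961) showed that a stop-loss contract minimizes the variance of an insurer's retained loss among contracts with the same expected payment, and Ohlin (1969) extended this to other measures of dispersion. The textbook proof matches the means and then compares distances to the truncation level pointwise [see Kaas et al. (2008), Sec. 1.4]. We borrow that argument, with truncation from below in place of truncation from above. Truncation plays a similar role in the monotone mean-variance preferences of Maccheroni et al. (2009). What we add is the observation that the truncation level can be absorbed into the CVaR threshold, which restores the non-convex constraints and lowers the objective at the same time.

For general convex losses, Duchi and Namkoong (2019) handle the non-convexity of variance regularization by a distributionally robust surrogate. Our argument is specific to the structure of the CVaR objective.

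**Notations.** We write $x^+=\max(0,x)$, $1_n$ for the vector of $n$ ones, and $\Omega_n=(n-1)^{-1}(I_n-n^{-1}1_n1_n^\top)$. The sample variance of $z\in\mathbb R^n$ is

$$z^\top\Omega_nz=\frac1{n-1}\left[\sum_{i=1}^nz_i^2-\frac1n\Big(\sum_{i=1}^nz_i\Big)^2\right].\tag{1}$$

Since $\Omega_n1_n=0$, it is unchanged when the same constant is added to every entry of $z$.

## 2. Motivation: Failure of Monotonicity in the PBR Model

Let $X_1,\dots,X_n\in\mathbb R^p$ be observed asset returns and let $\mathcal W\subseteq\mathbb R^p$ be the set of admissible portfolios. Keeping the labels of Ban et al. (2018), the PBR model is

$$\begin{aligned}\min_{\alpha\in\mathbb R,\ w\in\mathcal W,\ z\in\mathbb R^n}\quad& f(\alpha,z):=\alpha+\frac1{n(1-\beta)}\sum_{i=1}^nz_i\\ s.t.\quad&\frac1{n(1-\beta)^2}\,z^\top\Omega_nz\le U_1\\ &z_i=(-w^\top X_i-\alpha)^+,\quad i=1,\dots,n,\end{aligned}\tag{cv-PBR$'$}$$

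and its relaxation is

$$\begin{aligned}\min_{\alpha\in\mathbb R,\ w\in\mathcal W,\ z\in\mathbb R^n}\quad& f(\alpha,z)\\ s.t.\quad&\frac1{n(1-\beta)^2}\,z^\top\Omega_nz\le U_1\\ &z_i\ge0,\quad z_i\ge-w^\top X_i-\alpha,\quad i=1,\dots,n.\end{aligned}\tag{cv-relax}$$

Ban et al. (2018) take $\beta\in(1/2,1)$ and

$$\mathcal W=\{w:\ w^\top1_p=1,\ \ w^\top\hat\mu_n=R,\ \ n^{-1}w^\top\hat\Sigma_nw\le U_2\},\tag{2}$$

where $\hat\mu_n$ and $\hat\Sigma_n$ are the sample mean and covariance of the returns, and the last two constraints are optional. With this choice, (cv-relax) is a convex quadratically constrained program.

A small example shows both the difficulty and its resolution. Take $n=4$, $\beta=2/3$ and $U_1=27/4$, so that the variance constraint reads $z^\top\Omega_4z\le3$. Fix a portfolio whose losses $-w^\top X_i$ are $0,0,0,4$.

| Point | $\alpha$ | $z$ | $z^\top\Omega_4z$ | $f(\alpha,z)$ |
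|---|---|---|---|---|
| Feasible for (cv-relax) only | $0$ | $(0,1,2,4)$ | $35/12$ | $21/4$ |
| After lowering $z$ | $0$ | $(0,0,0,4)$ | $4$ | $3$ |
| After raising $\alpha$ | $1$ | $(0,0,0,3)$ | $9/4$ | $13/4$ |

Lowering $z$ to the true excess losses violates the variance constraint. Instead, we can level the surplus in $z$ while keeping its sum, which gives $(1,1,1,4)$, and then move the common floor of $1$ into $\alpha$. This produces the last row, which is feasible for (cv-PBR′) and better than the first. The same move works in general.

## 3. Tightness of the Convex Relaxation

### 3.1. Equivalence of the two problems

THEOREM 1. *Let $n\ge2$ and $\beta\in(0,1)$, and let the data, the set $\mathcal W$ and the bound $U_1$ be arbitrary. For each point that is feasible for (cv-relax) but not for (cv-PBR′), there is a feasible point of (cv-PBR′) with the same portfolio and a strictly smaller objective. Consequently, the two problems have the same optimal value and the same, possibly empty, set of optimal points.*

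*Proof.* See Appendix A.1.

**Remark.** As in Ban et al. (2018), the threshold $\alpha$ is a decision variable in both problems. The theorem does not assert that its optimal value is the sample Value-at-Risk.

### 3.2. The primal-dual statement

We now recover the theorem in its original form. Let $\mathcal W$ be as in (2) and let $\mathsf X=[X_1,\dots,X_n]$. The Lagrangian of (cv-relax) is

$$\begin{aligned}\mathcal L(\alpha,w,z)={}&f(\alpha,z)-\eta_1^\top z-\eta_2^\top(z+\mathsf X^\top w+\alpha1_n)+\lambda_1\Big(\frac{z^\top\Omega_nz}{n(1-\beta)^2}-U_1\Big)\\&+\nu_1(1-w^\top1_p)+\nu_2(R-w^\top\hat\mu_n)+\lambda_2\big(n^{-1}w^\top\hat\Sigma_nw-U_2\big),\end{aligned}$$

where the term of any absent constraint is dropped. The dual problem is

$$\max_{\nu,\ \lambda\ge0,\ \eta_1\ge0,\ \eta_2\ge0}\quad g(\nu,\lambda,\eta_1,\eta_2):=\inf_{\alpha,w,z}\mathcal L(\alpha,w,z).\tag{cv-relax-d}$$

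A *primal-dual optimal point* is a pair of feasible points of (cv-relax) and (cv-relax-d) with equal objective values.

COROLLARY 1 **(Theorem 1 of Ban et al. (2018), strengthened)**. *Let $n\ge2$, $\beta\in(1/2,1)$ and $\delta\in(0,1)$, and let $\mathcal W$ be as in (2).*

*(i) At every primal-dual optimal point, the primal part $(\alpha^*,w^*,z^*)$ is optimal for (cv-PBR′), whether or not $\eta_2^*=1_n/n$.*

*(ii) Adding either $\eta_1^\top1_n\ge\delta$ or $\eta_2^\top1_n\ge\delta$ to (cv-relax-d) leaves the set of primal-dual optimal points unchanged, and the added constraint is inactive at each of them. Thus solving with the additional constraint also yields an optimal point of (cv-PBR′).*

*Proof.* See Appendix A.2.

**Remark.** In the August 2016 version of Ban et al. (2018), the theorem places the additional constraint on $\eta_2$, whereas its proof and El Karoui et al. (2011) place it on $\eta_1$. Part (ii) covers both readings.

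The closed-form dual displayed in those papers omits the condition $\eta_1^\top1_n=\beta/(1-\beta)$ derived in Appendix A.2. The additional constraint is harmless for that form too. There, $\eta_2^\top1_n=1$ is already imposed, and $\eta_1$ enters the objective only through $(\eta_1+\eta_2)^\top\Omega_n^\dagger(\eta_1+\eta_2)$, where the pseudoinverse satisfies $\Omega_n^\dagger1_n=0$. Adding $(\delta/n)1_n$ to $\eta_1\ge 0$ therefore gives $\eta_1^\top1_n\ge\delta$ without changing the objective or any other variable.

## 4. Conclusion

The relaxation of the mean-CVaR PBR model is tight for an elementary reason. Any surplus in the excess loss variables can be traded for a higher threshold, and this trade lowers the objective without raising the sample variance. Under the portfolio constraints (2), the model is therefore solved by a single convex program whenever it has a solution, with no need to inspect the multipliers.

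## Appendix A: Proofs of results in Sec. 3

### A.1. Proof of Theorem 1

Let $(\alpha,w,z)$ be feasible for (cv-relax) but not for (cv-PBR′), and put $c_i=-w^\top X_i-\alpha$. Then $z_i\ge\max(c_i,0)$ for all $i$, with strict inequality for some $i$. The continuous function $t\mapsto\sum_i\max(c_i,t)$ is thus smaller than $\sum_iz_i$ at $t=0$, and it tends to infinity with $t$. Hence there is a $t>0$ such that

$$\sum_{i=1}^n\max(c_i,t)=\sum_{i=1}^nz_i.$$

Raise the threshold to $\alpha'=\alpha+t$, and let $z'$ be the corresponding vector of excess losses:

$$z_i'=(-w^\top X_i-\alpha')^+=(c_i-t)^+=\max(c_i,t)-t.$$

By the choice of $t$, and because $c_i\le z_i$,

$$\sum_{i=1}^nz_i'=\sum_{i=1}^n(z_i-t)\qquad\text{and}\qquad0\le z_i'\le|z_i-t|\quad\text{for all }i.$$

So $z'$ has the same sum as $z-t1_n$ and no larger a sum of squares. By (1),

$$z'^\top\Omega_nz'\le(z-t1_n)^\top\Omega_n(z-t1_n)=z^\top\Omega_nz.$$

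Therefore $(\alpha',w,z')$ is feasible for (cv-PBR′), and

$$f(\alpha',z')=f(\alpha,z)+t-\frac{t}{1-\beta}<f(\alpha,z).$$

This proves the first claim. Every feasible point of (cv-PBR′) is feasible for (cv-relax), and we have shown that each remaining feasible point of (cv-relax) is strictly worse than one of these. The optimal values and the optimal points therefore coincide. □

### A.2. Proof of Corollary 1

By weak duality, the primal part of a primal-dual optimal point is optimal for (cv-relax), so (i) follows from Theorem 1.

For (ii), note that for every $s\in\mathbb R$,

$$\begin{aligned}\mathcal L(\alpha+s,w,z)-\mathcal L(\alpha,w,z)&=s\,(1-\eta_2^\top1_n),\\ \mathcal L(\alpha+s,w,z-s1_n)-\mathcal L(\alpha,w,z)&=s\Big(\eta_1^\top1_n-\frac\beta{1-\beta}\Big).\end{aligned}$$

Hence $g=-\infty$ unless $\eta_2^\top1_n=1$ and $\eta_1^\top1_n=\beta/(1-\beta)$. Since $\beta/(1-\beta)>1>\delta$, either additional constraint holds strictly wherever $g$ is finite. Adding it thus leaves the primal-dual optimal points unchanged, and (i) applies to each of them. □
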